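\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand\f{\mathsf{F}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\tP{\widetilde{\mathbb{P}}}
\newcommand\tE{\widetilde{\mathbb{E}}}
\newcommand\Pn{\mathbb{P}_{\varnothing}}
\newcommand\OO{\mathcal{O}}
\newcommand\bs{\boldsymbol}
\newcommand\A{\bs{A}}
\newcommand\B{\bs{B}}
\newcommand\CC{\bs{C}}
\newcommand\GG{\bs{G}}
\newcommand\HH{\bs{H}}
\newcommand\I{\bs{I}}
\newcommand\K{\bs{K}}
\newcommand\M{\bs{M}}
\newcommand\PP{\bs{P}}
\newcommand\RR{\bs{R}}
\newcommand\TT{\bs{T}}
\newcommand\UU{\bs{U}}
\newcommand\W{\bs{W}}
\newcommand\Y{\bs{Y}}
\newcommand\Z{\bs{Z}}
\newcommand\Om{\bs{\Omega}}
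\newcommand\Ga{\bs{\Gamma}}
\newcommand\Si{\bs{\Sigma}}
\newcommand\x{\bs{x}}
\newcommand\y{\bs{y}}
\newcommand\uu{\bs{u}}
\newcommand\hh{\bs{h}}
\newcommand\0{\bs{0}}
\newcommand\one{\mathbf{1}}
\newcommand\clip{\operatorname{clip}}
\newcommand\tr{\operatorname{tr}}
\newcommand\Short{\operatorname{Shortlist}}
\newcommand\safe{\mathrm{safe}}

\title{An Optimal Randomized Algorithm for\\ Preconditioner Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a matrix $\A$ and candidate preconditioners $\M_1,\ldots,\M_n$, we wish to find, with probability $1-\delta$, a candidate whose stability $\|\I-\M_j^{-1}\A\|_\f$ is within a factor $1+\epsilon$ of the smallest. DiPaolo and Gu do this with $\OO(n\epsilon^{-2}\log(n/\delta))$ preconditioner solves. This paper determines the true cost of the task. With $L=\log(1/\delta)\le n/\epsilon^2$, we give a single algorithm that uses
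\[
\OO\biggl(\frac{n\sqrt L}{\epsilon}\biggr)\ \text{solves}\qquad\text{and}\qquad
\OO\biggl(\min\biggl\{\frac{\sqrt{nL}}{\epsilon},\ \frac{L+\log(1+n\epsilon^2)}{\epsilon^2}\biggr\}\biggr)\ \text{products with }\A .
\]
For $\epsilon$ and $\delta$ below an absolute constant, we prove that both counts are optimal up to constant factors among all adaptive randomized algorithms, even on positive definite inputs. Both improve on what one obtains by placing Hutch++ inside an optimal best-arm algorithm. The method uses adjoints, which require no extra access in the Hermitian setting of conjugate gradients. Without adjoints, we show that the optimal counts are $\Theta(nL/\epsilon^2)$ solves and $\Theta(\epsilon^{-2}\log(n/\delta))$ products.
\end{abstract}

\section{Introduction}

Someone who is about to solve $\A\x=\bs b$ iteratively often has several preconditioners $\M_1,\ldots,\M_n$ at hand and cannot afford to try them all. The stability $\|\I-\M_j^{-1}\A\|_\f$ is a useful predictor of which will work best. DiPaolo and Gu \cite{DG} showed that it can be approximately minimized over the candidates with the two operations that an iterative solver needs anyway: \emph{products} $\x\mapsto\A\x$ and \emph{solves} $\x\mapsto\M_j^{-1}\x$. Their main theorem \cite[Thm.~2.3]{DG} says that a Gaussian sketch with $\OO(\epsilon^{-2}\log(n/\delta))$ columns, applied to each candidate, yields an index $i$ with
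\begin{equation}\label{eq:goal}
\|\I-\M_i^{-1}\A\|_\f\le(1+\epsilon)\min_{1\le j\le n}\|\I-\M_j^{-1}\A\|_\f
\end{equation}
with probability at least $1-\delta$. We call any algorithm with this guarantee an \emph{$(\epsilon,\delta)$-selector}. Either operation can be the bottleneck: products dominate when $\A$ is a dense kernel matrix, and solves dominate when $\A$ is sparse and the preconditioners are elaborate. We ask how many of each a selector needs.

\subsection{Contributions}

Our main result is a selector that is optimal for both operations at once. Throughout, let
\begin{equation}\label{eq:Phi}
L=\log\frac1\delta,\qquad
\Phi=\min\biggl\{\frac{\sqrt{nL}}{\epsilon},\ \frac{L+\log(1+n\epsilon^2)}{\epsilon^2}\biggr\}.
\end{equation}
Unless adjoints are explicitly forbidden, an application of $\A^*$ counts as a product and an application of $\M_j^{-*}$ counts as a solve. For Hermitian inputs these are the original operations.

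\begin{itemize}
\item We give a selector that uses $\OO(n\sqrt L/\epsilon)$ solves and $\OO(\Phi)$ products whenever $\delta\ge e^{-n/\epsilon^2}$ (Theorem~\ref{thm:main}). The matrix and the invertible preconditioners are arbitrary.
\item We prove that every selector needs $\Omega(n\sqrt L/\epsilon)$ solves, even if products are free (Theorem~\ref{thm:solves}).
\item We prove that every selector needs $\Omega(\Phi)$ products in the same range of $\delta$, even if solves are free (Theorem~\ref{thm:products}). For fixed $\delta$, the number of products is therefore $\Theta(\epsilon^{-2}\log(1+\epsilon\sqrt n))$. It grows like $\sqrt n$ up to $n\approx\epsilon^{-2}$ and logarithmically afterwards.
\item We settle the problem without adjoints as well. There the $\log n$ can be removed from the number of solves in \cite{DG}, and nothing else can be improved beyond constants (Theorems~\ref{thm:solves} and~\ref{thm:forward}).
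\end{itemize}

The lower bounds assume that $\epsilon$ and $\delta$ are below an absolute constant, and they concern the worst case over all dimensions. All results count products and solves in exact arithmetic. We have not tried to make the constants small.

\subsection{Prior Art}

Since \cite{DG}, the cost of estimating a single Frobenius norm has dropped. Hutch++ \cite{MMMW} treats a dominant subspace exactly and samples the rest, using $\OO(\sqrt L/\epsilon+L)$ matrix-vector products. Variants appear in \cite{JPWZ,PCK}, and the recent Hutch\# \cite{CHMP} attains the $1/\epsilon$ rate without adaptivity. Lower bounds of order $\sqrt L/\epsilon$ for one trace are proved with Gaussian instances in \cite{JPWZ,WZZ}. Halikias, Hochstenbach and Townsend \cite{HHT} show that one Frobenius norm costs $\Omega(\epsilon^{-2})$ without adjoints.

DiPaolo and Gu suggested treating selection as a bandit problem, and gave an elimination scheme that helps when few candidates are close to the best. In the bandit literature, median elimination \cite{EMM} removes the $\log n$ of a union bound for all inputs, and it is optimal \cite{MT}. Faster elimination schedules are studied in \cite{HKS}. Table~\ref{tab} lists what follows by combining these tools. We borrow deflation from the first line of work, and elimination and the change-of-measure argument of Theorem~\ref{thm:solves} from the second.

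\begin{table}[t]
\centering
\caption{Worst-case cost of an $(\epsilon,\delta)$-selector, up to constants. The first row reuses one sketch for all candidates. The second and third rows are direct combinations of published results.}\label{tab}
\medskip\small
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Adjoints & Solves & Products\\\midrule
DiPaolo and Gu \cite{DG} & no & $n\epsilon^{-2}\log\frac n\delta$ & $\epsilon^{-2}\log\frac n\delta$\\[2pt]
Hutch++, union bound & yes & $n\bigl(\epsilon^{-1}\sqrt{\log\frac n\delta}+\log\frac n\delta\bigr)$ & as for solves\\[2pt]
Hutch++, median elimination & yes & $n(\epsilon^{-1}\sqrt L+L)$ & as for solves\\\midrule
Theorem~\ref{thm:main} (optimal) & yes & $n\epsilon^{-1}\sqrt L$ & $\Phi$\\[2pt]
Theorem~\ref{thm:forward} (optimal) & no & $n\epsilon^{-2}L$ & $\epsilon^{-2}\log\frac n\delta$\\
\bottomrule
\end{tabular}
\end{table}

These combinations lose in two places. First, they form $\A^*\M_j^{-*}\y$, which cannot be shared between candidates even if $\y$ is shared. Second, they pay $L$ solves per candidate to exclude errors in both directions, although a selector can tolerate underestimating many candidates. We remove the first loss by splitting each norm into three parts, and the second by clipping singular values. Truncation is a familiar route to sub-Gaussian tails in robust statistics \cite{Cat,Min}.

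Several nearby problems have been studied. Amsel et al.\ \cite{Ams} minimize the accuracy $\|\A-\M_j\|_\f$ within a constant factor using $\tilde\OO(\sqrt{\log n})$ products, and an update to their paper reports the factor $1+\epsilon$. Theorem~\ref{thm:products} shows that stability needs $\Omega(\log n)$ products at small fixed $\epsilon$. Sobczyk and Luisier \cite{SL} use deflation to estimate all row norms of a matrix, with a square-root trade-off similar to the first term of $\Phi$. Tsyganov et al.\ \cite{TFSR} locate the largest row by sampling and then evaluate it exactly. Balabanov, Nouy and Pasco \cite{BNP} learn preconditioners by sketching Hilbert--Schmidt norms. We know of no earlier lower bounds for selection by stability.

\subsection{Overview}

Section~\ref{sec:alg} contains the algorithms, their analysis and the matching lower bounds. Section~\ref{sec:conc} describes what remains open. The paper is theoretical and reports no experiments.

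\subsubsection{Notation}

Matrices and vectors are bold, and $\|\cdot\|$ is the spectral or Euclidean norm. The inputs are $d\times d$, and we write
\[
\B_j=\I-\M_j^{-1}\A,\qquad t_j=\|\B_j\|_\f^2 .
\]
We work over $\R$. Complex inputs are covered by identifying $\mathbb C^d$ with $\R^{2d}$, which respects adjoints and doubles every $t_j$. A \emph{$k$-sketch} is a matrix with $k$ columns and independent $\mathcal N(0,1/k)$ entries. We use three standard facts.
\begin{itemize}
\item[(F1)] If $f$ is a $v$-Lipschitz function of a standard Gaussian vector and $c$ is its mean or its median, then $\P(f>c+uv)$ and $\P(f<c-uv)$ are at most $e^{-u^2/2}$ for $u\ge0$ \cite{Led}.
\item[(F2)] For a $k$-sketch $\GG$ and fixed $\TT$, we have $\E\|\TT\GG\|\le\|\TT\|+\|\TT\|_\f/\sqrt k$ \cite[Prop.~10.1]{HMT}. If $\GG$ has $h\le k$ rows, then $\E\sigma_h(\GG)\ge1-\sqrt{h/k}$ \cite{DS}.
\item[(F3)] Suppose a deterministic procedure adaptively evaluates linear functionals of $\bs g\sim\mathcal N(\0,\sigma^2\I)$. After the functionals are orthonormalized in order, the answers are independent $\mathcal N(0,\sigma^2)$ variables. Given the answers, the component of $\bs g$ orthogonal to all the functionals is a centered isotropic Gaussian of variance $\sigma^2$ on that subspace. This follows by induction from rotation invariance.
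\end{itemize}

\section{Algorithms}\label{sec:alg}

We start in Section~\ref{sub:necessary} with lower bounds on the number of solves, which also show that adjoints are needed to beat $\epsilon^{-2}$. Section~\ref{sub:score} builds a score for stability whose upper tail is much lighter than its lower tail. Section~\ref{sub:select} turns the score into a selector, and Section~\ref{sub:bounds} proves the main theorem. Section~\ref{sub:tight} shows that its number of products is optimal. Section~\ref{sub:forward} gives the version without adjoints.

\subsection{Many Solves are Necessary to Select a Preconditioner}\label{sub:necessary}

All our lower bounds hide one slightly short block in a Gaussian matrix. With purely Gaussian blocks, some of the other $n-1$ would be short by chance, and making the blocks large enough to prevent this would lose logarithmic factors. We instead condition the other blocks to be long.

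Fix $n\ge2$, a small $\epsilon$, and integers $r,D\ge1$. Put
\[
N=rD,\qquad\lambda=\epsilon^2N,\qquad a_0=30\epsilon,
\]
and assume $\lambda\ge1$. Let $\GG\in\R^{nr\times D}$ consist of blocks $\GG_1,\ldots,\GG_n$ of $r$ rows each. Let $J$ be uniform on $\{1,\ldots,n\}$, and let $\tau_1,\ldots,\tau_n$ be uniform on $[(1-6\epsilon)\sqrt N,(1-5\epsilon)\sqrt N]$, all independent. For $|a|\le1/2$, define three laws for $(J,\tau,\GG)$.
\begin{itemize}
\item Under $\tP_a$, given $J$ and $\tau$, the entries of $\GG$ are independent. They are $\mathcal N(0,\frac1{1+a})$ in block $J$ and $\mathcal N(0,1)$ elsewhere.
\item $\P_a$ is $\tP_a$ conditioned on $\mathcal C=\{\|\GG_i\|_\f\ge\tau_i\text{ for all }i\ne J\}$. The probability of $\mathcal C$ does not depend on $a$ or $J$.
\item $\Pn$ is $\P_0$ conditioned further on $\|\GG_J\|_\f\ge\tau_J$. Under $\Pn$, the index $J$ is independent of $(\tau,\GG)$.
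\end{itemize}
A standard Gaussian $\bs g\in\R^N$ has $\sqrt N-1\le\E\|\bs g\|\le\sqrt N$, so (F1) gives
\begin{equation}\label{eq:short}
\P\bigl(\|\bs g\|\le(1-4\epsilon)\sqrt N\bigr)\le e^{-4\lambda}.
\end{equation}
Hence $\P_0$ and $\Pn$ differ by at most $e^{-4\lambda}$ in total variation. Under $\P_{a_0}$, except with probability $e^{-2\lambda}$,
\[
\|\GG_J\|_\f\le\frac{1+2\epsilon}{\sqrt{1+30\epsilon}}\sqrt N\le(1-10\epsilon)\sqrt N<\frac1{1+\epsilon}\min_{i\ne J}\|\GG_i\|_\f .
\]

We will build inputs from $\GG$ and a parameter $\alpha>0$. For each fixed $\GG$, the input will be admissible for all small $\alpha$, and a common multiple of the stabilities will converge to $(\|\GG_j\|_\f)_j$ as $\alpha\to0$. Take a selector that never exceeds a given budget, and force it to stop within that budget on inadmissible inputs too. By taking $\alpha$ small and then fixing the random choices of the selector, we obtain a \emph{deterministic} algorithm with the same budget whose output $\hat J$ satisfies
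\begin{equation}\label{eq:finds}
\P_{a_0}(\hat J\ne J)\le2\delta+e^{-2\lambda}.
\end{equation}
To bound products we use the input
\begin{equation}\label{eq:embed}
\A=\begin{pmatrix}\alpha\I&\GG\\ \GG^*&\alpha^{-2}\I\end{pmatrix},\qquad
\M_j^{-1}=\alpha^{-1}\bs\Pi_j+\alpha^2\I,
\end{equation}
where $\bs\Pi_j$ is the coordinate projector onto the rows of block $j$. Here $\A$ is positive definite once $\alpha\|\GG\|^2<1$. Since $\alpha\B_j=\alpha\I-\bs\Pi_j\A-\alpha^3\A$, we have $\alpha\|\B_j\|_\f\to\|\GG_j\|_\f$.

\begin{theorem}\label{thm:solves}
There is an absolute constant $c>0$ such that the following hold for all $n\ge2$ and $0<\epsilon,\delta\le c$, in the worst case over inputs.
\begin{itemize}
\item[(a)] Every $(\epsilon,\delta)$-selector needs at least $cn\sqrt L/\epsilon$ solves, even if $\A=\I$ and every $\M_j$ is symmetric positive definite.
\item[(b)] Every $(\epsilon,\delta)$-selector for general matrices that uses no adjoints needs at least $cnL/\epsilon^2$ solves. It also needs at least $c\,\epsilon^{-2}\log(n/\delta)$ products.
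\end{itemize}
\end{theorem}
\begin{proof}
Suppose an event is a fixed function of $q$ independent $\mathcal N(0,\frac1{1+a})$ variables and of further independent variables whose law does not involve $a$. Let $p_a$ be its probability. For one coordinate and $0\le a\le1/2$, the two likelihood ratios between $a$ and $0$ have second moments $(1-a^2)^{-1/2}$ and $(1+a)/\sqrt{1+2a}$. Both are at most $e^{a^2}$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
p_0^2\le e^{qa^2}p_a,\qquad p_a^2\le e^{qa^2}p_0 .
\end{equation}

For (a), take $r=D=\lceil\sqrt L/\epsilon\rceil$, so that $\lambda\ge L$, and
\[
\A=\I,\qquad\M_j^{-1}=\I-\alpha\begin{pmatrix}\0&\GG_j\\ \GG_j^*&\0\end{pmatrix}.
\]
Suppose the budget is $Q$ solves. Let $E$ be the event that $\hat J\ne J$ and at most $8Q/n$ solves involve $\M_J$. Independence and Markov's inequality give $\Pn(E)\ge\frac12-\frac18$, so $\P_0(E)\ge\frac13$. By \eqref{eq:finds}, $\P_{a_0}(E)\le3\delta$. To decide $E$, we may stop the algorithm before it exceeds $8Q/n$ solves with $\M_J$. Each such solve evaluates $2D$ linear functionals of $\GG_J$, and the other blocks are independent of $\GG_J$. Thus (F3) and \eqref{eq:cs} give
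\[
\tfrac19\le3\delta\exp(16DQa_0^2/n),
\]
and $Q=\Omega(nL/(\epsilon^2D))=\Omega(n\sqrt L/\epsilon)$.

For the solves in (b), take $r=1$ and $D=\lceil L/\epsilon^2\rceil$, and replace the block $\GG_j^*$ by $\0$. A solve now evaluates only one functional of $\GG_j$, and the same argument gives $Q=\Omega(nL/\epsilon^2)$.

For the products in (b), use \eqref{eq:embed} with $\GG^*$ replaced by $\0$, with $r=1$, and with $D$ so large that $\lambda\ge\log(n/\delta)$. By \eqref{eq:short}, $\P_{a_0}$ and $\tP_{a_0}$ differ by at most $\delta$. So $\tP_{a_0}(\hat J\ne J)\le4\delta$, while $\tP_0(\hat J=J)=1/n$. A budget of $Q$ products reveals only the action of $\GG$ on at most $Q$ orthonormal vectors. Given $J$, the revealed numbers are independent Gaussians, by (F3) applied after rescaling row $J$. At most $Q$ of them have a law that involves $a$. By \eqref{eq:cs},
\[
\tfrac14\le4\delta\, e^{Qa_0^2}\qquad\text{and}\qquad(1-4\delta)^2\le e^{Qa_0^2}/n .
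\]
Together these give $Q=\Omega(\epsilon^{-2}\log(n/\delta))$.
\end{proof}

\subsection{Scoring Stability via Clipped Sketches}\label{sub:score}

Matching Theorem~\ref{thm:solves} leaves about $k=\sqrt L/\epsilon$ solves for a typical candidate. The usual guarantee for a sketch of that size has failure probability $e^{-\Theta(k)}$, which can be far larger than $\delta$. We will arrange that such a failure can only make a score too small. We first state the usual guarantee in a convenient form.

Call a matrix $\GG$ with $k$ columns \emph{faithful} for $\TT$ if
\[
\|\TT\GG\|_\f\le2\|\TT\|_\f\quad\text{and}\quad
\|\TT^*\uu\|\le2\|(\TT\GG)^*\uu\|+\frac{16\|\TT\|_\f}{\sqrt k}\quad\text{for all unit }\uu .
\]

\begin{lemma}\label{lem:faithful}
A $k$-sketch $\GG$ is faithful for a fixed $\TT$ except with probability $3e^{-k/32}$.
\end{lemma}
\begin{proof}
Assume $\|\TT\|_\f=1$. Write $\TT=\TT_1+\TT_2$, where $\TT_1$ is the singular value decomposition truncated to rank at most $\lfloor k/16\rfloor$. Then $\|\TT_2\|\le4/\sqrt k$. By (F1) with $u=\sqrt k/4$ and (F2), each of the following fails with probability at most $e^{-k/32}$:
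\[
\|\TT\GG\|_\f\le2,\qquad\|\TT_2\GG\|\le6/\sqrt k,\qquad
\|\GG^*\x\|\ge\tfrac12\|\x\|\ \text{ for all }\x\in\operatorname{range}(\TT_1^*).
\]
When all three hold, $\|\TT^*\uu\|\le2\|\GG^*\TT_1^*\uu\|+4/\sqrt k\le2\|\GG^*\TT^*\uu\|+16/\sqrt k$.
\end{proof}

For $\theta\ge0$, define the clipped squared norm
\[
\clip_\theta(\Z)=\sum_i\min\{\sigma_i(\Z)^2,\theta\}.
\]
In the next lemma, only the lower tail requires an assumption on the spectrum.

\begin{lemma}\label{lem:clip}
Let $\TT$ be fixed, let $\GG$ be an $m$-sketch, and put $v=2\|\TT\|_\f\sqrt{\theta/m}$. For $u\ge0$,
\[
\P\bigl(\clip_\theta(\TT\GG)>\|\TT\|_\f^2+uv\bigr)\le e^{-u^2/2}.
\]
If $\sqrt\theta\ge4(\|\TT\|+\|\TT\|_\f/\sqrt m)$, then also
\[
\P\bigl(\clip_\theta(\TT\GG)<\|\TT\|_\f^2-(u+1)v\bigr)\le e^{-u^2/2}.
\]
\end{lemma}
\begin{proof}
The function $s\mapsto\min\{s^2,\theta\}$ is $2\sqrt\theta$-Lipschitz. Mirsky's inequality \cite{Mir} bounds $\sum_i|\sigma_i(\Z)-\sigma_i(\Z')|$ by the nuclear norm $\|\Z-\Z'\|_*$. Hence
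\[
|\clip_\theta(\TT\GG)-\clip_\theta(\TT\GG')|\le2\sqrt\theta\,\|\TT(\GG-\GG')\|_*\le2\sqrt\theta\,\|\TT\|_\f\|\GG-\GG'\|_\f .
\]
So $\clip_\theta(\TT\GG)$ is a $v$-Lipschitz function of the standard Gaussian matrix $\sqrt m\,\GG$. Its mean is at most $\E\|\TT\GG\|_\f^2=\|\TT\|_\f^2$, and (F1) gives the first claim.

Under the assumption on $\theta$, (F2) and Markov's inequality show that no singular value is clipped with probability at least $3/4$. The variance of $\|\TT\GG\|_\f^2$ is $2\|\TT^*\TT\|_\f^2/m\le v^2/32$. By Chebyshev's inequality, $\clip_\theta(\TT\GG)\ge\|\TT\|_\f^2-v$ with probability at least $\frac34-\frac1{32}$. The median is therefore at least $\|\TT\|_\f^2-v$, and (F1) gives the second claim.
\end{proof}

Algorithm~\ref{alg:short} splits $t_j$ into three parts. A few leading directions are measured exactly, and these are the only products not shared between candidates. The next directions are measured against a wide shared sketch. This costs one adjoint solve per direction, however wide the sketch is. The remainder has small spectral norm, so a narrow shared sketch suffices. The right clipping levels are proportional to the unknown $t_j$, so we define the score as a fixed point.

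\begin{algorithm}[t]
\DontPrintSemicolon
\KwData{A set $S$ of candidates, an integer $1\le s\le|S|$, an accuracy $0<\eta\le\frac12$, and a confidence exponent $\gamma\ge1$.}
\KwResult{A subset of $S$ of size $s$.}
Set $\ell=\gamma+\log\frac{|S|}s+4$, \ $b=\lceil2\cdot10^4\sqrt\ell/\eta\rceil$, \ $r=\lceil b/\sqrt{|S|}\rceil$.\;
Set $k=b+\bigl\lceil32\log\frac{6e|S|}s+\frac{64(\gamma+1)}s\bigr\rceil$, \ $m=\max\{\lceil b^2/r\rceil,k,\lceil32\ell\rceil\}$.\;
Draw independent $m$-sketches $\Om,\GG$ and a $k$-sketch $\GG'$, each with $d$ rows.\;
Compute $\A\Om$, $\A\GG$ and $\A\GG'$.\;
\For{$j\in S$}{
Draw a fresh $k$-sketch $\Ga_j$ with $m$ rows, and form $\Y=\B_j\Om\Ga_j$.\;
Let $\UU=[\UU_1,\UU_2]$ hold the left singular vectors of $\Y$ with nonzero singular values, where $\UU_1$ holds the leading $r-1$ (all of them if there are fewer).\;
Define $F_j(x)=\|\B_j^*\UU_1\|_\f^2+\clip_{10^6x/r}(\UU_2^*\B_j\GG)+\clip_{10^6x/k}\bigl((\I-\UU\UU^*)\B_j\GG'\bigr)$.\;
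Set $X_j=\max\{x\ge0:F_j(x)\ge x\}$.\;
}
Return $s$ candidates with the smallest scores $X_j$.\;
\caption{$\Short(S,s,\eta,\gamma)$: keeps $s$ candidates, one of which is nearly as good as the best in $S$.}\label{alg:short}
\end{algorithm}

The function $F_j$ is nonnegative, bounded, concave and piecewise linear. Thus $X_j$ is easy to compute from the singular values, and
\begin{equation}\label{eq:fixed}
\{x\ge0:F_j(x)\ge x\}=[0,X_j].
\end{equation}
The required matrices are formed from $\M_j^{-*}\UU$ and the stored products:
\begin{equation}\label{eq:impl}
\begin{aligned}
\Y&=\Om\Ga_j-\M_j^{-1}\bigl((\A\Om)\Ga_j\bigr),&\quad \B_j^*\UU_1&=\UU_1-\A^*(\M_j^{-*}\UU_1),\\
\B_j\GG'&=\GG'-\M_j^{-1}(\A\GG'),&\UU_2^*\B_j\GG&=\UU_2^*\GG-(\M_j^{-*}\UU_2)^*(\A\GG).
\end{aligned}
\end{equation}
The private matrices $\Ga_j$ cost no products. They make the failures of probability $e^{-\Theta(k)}$ conditionally independent across candidates.

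\subsection{Randomized Algorithm for Selecting by Repeated Shortlists}\label{sub:select}

Algorithm~\ref{alg:select} shortens the list until one candidate is left. Round $0$ removes enough candidates that we can afford $L$ solves for each survivor. After that, the list shrinks doubly exponentially. Most solves occur in the first rounds, whereas for large $n$ most products occur near a later round $i_\star$. The error allowance is therefore concentrated at both places.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwData{A matrix $\A$, candidates $\M_1,\ldots,\M_n$, and parameters $0<\epsilon\le1$, $0<\delta\le\frac14$.}
\KwResult{An index satisfying \eqref{eq:goal} with probability at least $1-\delta$.}
Set $\Lambda=L+\log(1+n\epsilon^2)$, and let $i_\star$ be the least $i\ge1$ with $2^iL\ge\Lambda$.\;
Set $g=\max\{1,\epsilon\sqrt L\}$, \ $n_0=n$, \ $n_1=\lceil n/g\rceil$, and $n_{i+1}=\lceil ne^{-2^iL}\rceil$ for $i\ge1$.\;
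$S\leftarrow\{1,\ldots,n\}$, \ $i\leftarrow0$\;
\While{$|S|>1$}{
$\eta_i\leftarrow\frac\epsilon{10}\bigl((1+i)^{-2}+(1+|i-i_\star|)^{-2}\bigr)$\;
$S\leftarrow\Short(S,n_{i+1},\eta_i,2^{i+1}L)$, with fresh randomness\;
$i\leftarrow i+1$\;
}
Return the element of $S$.\;
\caption{Selects a preconditioner of nearly minimal stability with an optimal number of solves and an optimal number of products.}\label{alg:select}
\end{algorithm}

\subsubsection{Parallelization}

For $n\ge3$ there are $\OO(\log\log n)$ rounds. By \eqref{eq:impl}, each round consists of four batches: shared products, solves, adjoint solves and adjoint products. All operations in a batch can run concurrently. The remaining work is dense arithmetic, $\OO((d+k)mk)$ operations per candidate per round, and it is also independent across candidates.

\subsection{Approximation Guarantees and Cost Bounds}\label{sub:bounds}

We first analyze one round.

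\begin{lemma}\label{lem:round}
With probability at least $1-e^{-\gamma}$, the set $S'$ returned by Algorithm~\ref{alg:short} satisfies
\[
\min_{j\in S'}t_j\le\frac{1+\eta}{1-\eta}\min_{j\in S}t_j .
\]
On every run, the numbers of solves and of products are, respectively,
\[
\OO\biggl(|S|\Bigl(\frac{\sqrt\ell}\eta+\log\frac{|S|}s+\frac\gamma s\Bigr)\biggr)
\qquad\text{and}\qquad
\OO\biggl(\min\Bigl\{\frac{\sqrt{|S|\ell}}\eta,\frac\ell{\eta^2}\Bigr\}+\ell\biggr).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:impl}, there are at most $3k|S|$ solves and $2m+k+|S|(r-1)$ products. Both $b^2/r$ and $|S|(r-1)$ are at most $\min\{b\sqrt{|S|},b^2\}$; for the latter, note that $r=1$ when $|S|\ge b^2$. Since $k=\OO(b+\ell)$, the cost bounds follow. We also have $r\le b\le k\le m$ and $rm\ge b^2$.

Fix $j$ and write $t=t_j$. If $t=0$ then $X_j=0$, so assume $t>0$. Condition on $\Om$ and $\Ga_j$, and put $\TT=\UU_2^*\B_j$ and $\TT'=(\I-\UU\UU^*)\B_j$. Then
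\[
t=\|\B_j^*\UU_1\|_\f^2+\|\TT\|_\f^2+\|\TT'\|_\f^2 .
\]
We apply Lemma~\ref{lem:clip} with $u=\sqrt{2\ell}$ to the two clipped terms of $F_j(x)$, at $x=(1\pm\eta)t$. Their parameters $v$ and $v'$ are at most $2\sqrt{2\cdot10^6}\,t/b$, so the choice of $b$ gives $(u+1)(v+v')<\eta t$. The upper tail and \eqref{eq:fixed} now show that, whatever $\Om$ and $\Ga_j$ are,
\begin{equation}\label{eq:over}
\P\bigl(X_j>(1+\eta)t\bigr)\le2e^{-\ell}.
\end{equation}

Suppose next that $\Om$ is faithful for $\B_j$ and that $\Ga_j$ is faithful for $\B_j\Om$. Then $\|\Y\|_\f\le4\sqrt t$, and
\[
\|\B_j^*\uu\|\le4\|\Y^*\uu\|+80\sqrt{t/k}\qquad\text{for all unit }\uu .
\]
If $\uu\perp\UU_1$ then $\|\Y^*\uu\|\le4\sqrt{t/r}$, and if $\uu\perp\UU$ then $\Y^*\uu=\0$. Hence $\|\TT\|\le96\sqrt{t/r}$ and $\|\TT'\|\le80\sqrt{t/k}$. At $x=(1-\eta)t\ge t/2$, both clipping levels satisfy the assumption in Lemma~\ref{lem:clip}, because $\sqrt{10^6/2}>4\cdot97$. In this case, therefore, $X_j<(1-\eta)t$ has conditional probability at most $2e^{-\ell}$.

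Call $j$ \emph{low} if $X_j<(1-\eta)t_j$. By the last paragraph and Lemma~\ref{lem:faithful}, the probability that $j$ is low while $\Ga_j$ is faithful is at most $3e^{-m/32}+2e^{-\ell}\le5e^{-\ell}$. By Markov's inequality, there are fewer than $s/2$ such $j$ except with probability $10(|S|/s)e^{-\ell}=10e^{-\gamma-4}$.

Given $\Om$, the matrices $\Ga_j$ are unfaithful independently, each with probability at most $p=3e^{-k/32}$. The probability that at least $s'=\lceil s/2\rceil$ of them are unfaithful is at most
\[
\binom{|S|}{s'}p^{s'}\le\Bigl(\frac{2e|S|p}s\Bigr)^{s'}\le e^{-2(\gamma+1)s'/s}\le e^{-\gamma-1}.
\]

Let $j_\star$ minimize $t_j$ over $S$, and apply \eqref{eq:over} to it. Except with probability $12e^{-\gamma-4}+e^{-\gamma-1}\le e^{-\gamma}$, fewer than $s$ candidates are low and $X_{j_\star}\le(1+\eta)t_{j_\star}$. If $j_\star\in S'$ we are done. Otherwise $S'$ contains some $j$ that is not low, and
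$(1-\eta)t_j\le X_j\le X_{j_\star}\le(1+\eta)t_{j_\star}$.
\end{proof}

Summing over the rounds gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\A$ be any real or complex square matrix, and let $\M_1,\ldots,\M_n$ be invertible matrices of the same size. Let $0<\epsilon\le1$ and $0<\delta\le1/4$, with $L\le n/\epsilon^2$. Then Algorithm~\ref{alg:select} returns an index satisfying \eqref{eq:goal} with probability at least $1-\delta$. On every run it uses $\OO(n\sqrt L/\epsilon)$ solves and $\OO(\Phi)$ products, where $\Phi$ is given by \eqref{eq:Phi}.
\end{theorem}
\begin{proof}
The sizes $n_i$ are nonincreasing, since $g\le\sqrt L\le e^{2L}$. By Lemma~\ref{lem:round}, all rounds succeed except with probability $\delta^2+\delta^4+\cdots\le\delta$. We have $\eta_i\le1/5$ and $\sum_i\eta_i\le\frac\epsilon{10}(\frac{\pi^2}2-1)<0.4\epsilon$. The smallest stability on the list therefore grows by a total factor of at most
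\[
\prod_i\sqrt{\frac{1+\eta_i}{1-\eta_i}}\le\exp\Bigl(1.1\sum_i\eta_i\Bigr)\le1+\epsilon .
\]

Round $i$ is run only if $n_i\ge2$. For the rounds that are run, this gives
\begin{equation}\label{eq:sizes}
n_1\le2n/g,\qquad n_i\le2ne^{-2^{i-1}L}\quad(i\ge2).
\end{equation}
The parameter $\ell$ of round $i$ is $\ell_i=\OO(2^iL)$. A round $i\ge2$ is run only if $2^{i-1}L<\log n$, so $\sum_i\ell_i=\OO(L+\log n)$.

\emph{Solves.} Round $0$ uses $\OO(n(\sqrt L/\epsilon+\log g+Lg/n))$ solves. We have $\log g\le\sqrt L$, and we claim $Lg/n\le\sqrt L/\epsilon$. If $g=1$, this holds because $\sqrt L\le1/\epsilon$. If $g=\epsilon\sqrt L$, it is the hypothesis $L\le n/\epsilon^2$. Round $1$ uses $\OO((n/g)(\sqrt L/\epsilon+L))$ solves, and $L/g\le\sqrt L/\epsilon$. By \eqref{eq:sizes}, the later rounds use
\[
\OO\Bigl(\sum_{i\ge2}ne^{-2^{i-1}L}\,2^iL\,(1+i)^2/\epsilon\Bigr)=\OO(n/\epsilon).
\]

\emph{Products.} The hypothesis gives $L\le\Phi$. Also $\log n=\OO(\Phi)$, because $\log n\le\sqrt n$ and $\log n\le\log(1+n\epsilon^2)+2\log(1/\epsilon)$. It remains to bound
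\[
\Psi=\sum_i\min\bigl\{\sqrt{n_i\ell_i}/\eta_i,\ \ell_i/\eta_i^2\bigr\}
\]
by a constant times each of the two terms in $\Phi$. Taking the first option in every round, and using \eqref{eq:sizes} with $\eta_i\ge\frac\epsilon{10}(1+i)^{-2}$, gives $\Psi=\OO(\sqrt{nL}/\epsilon)$.

For the other bound, note that $\Lambda\le2^{i_\star}L\le2\Lambda$. With the second option, the rounds $i=i_\star-p\le i_\star$ contribute
\begin{equation}\label{eq:early}
\OO\Bigl(\frac\Lambda{\epsilon^2}\sum_{p\ge0}2^{-p}(1+p)^4\Bigr)=\OO(\Lambda/\epsilon^2).
\end{equation}
For $i=i_\star+1+p$ with $p\ge0$, we have $\ell_i=\OO(2^p\Lambda)$ and $n_i\le2ne^{-2^p\Lambda}\le2\epsilon^{-2}e^{1-2^p}$, because $ne^{-\Lambda}\le\epsilon^{-2}$ and $\Lambda\ge1$. With the first option, these rounds contribute
\[
\OO\Bigl(\frac{\sqrt\Lambda}{\epsilon^2}\sum_{p\ge0}2^{p/2}e^{-2^{p-1}}(2+p)^2\Bigr)=\OO(\sqrt\Lambda/\epsilon^2).
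\]
Hence $\Psi=\OO(\Lambda/\epsilon^2)$ as well.
\end{proof}

If $\delta<e^{-n/\epsilon^2}$, one can run the algorithm with the finer accuracy $\sqrt{n/L}$. It then uses $\OO(\sqrt n\,L)$ solves and $\OO(L)$ products. We do not claim optimality in that range.

\subsubsection{The Number of Products in Theorem~\ref{thm:main} is Tight}\label{sub:tight}

Theorem~\ref{thm:solves}(a) already matches the number of solves. The following theorem matches the number of products.

\begin{theorem}\label{thm:products}
There is an absolute constant $c>0$ with the following property. If $n\ge2$, $0<\epsilon,\delta\le c$ and $L\le n/\epsilon^2$, then every $(\epsilon,\delta)$-selector needs at least $c\,\Phi$ products in the worst case. This holds even if $\A$ is symmetric positive definite and the $\M_j$ are positive diagonal matrices known in advance.
\end{theorem}

We use the input \eqref{eq:embed}, for which a product is simulated by one \emph{query} $(\x,\y)\mapsto(\GG\x,\GG^*\y)$. The earlier argument no longer applies, because $\GG^*\y$ mixes block $J$ with the conditioned blocks. We will compute the likelihood ratio without the conditioning, and then show that the conditioning rarely affects it.

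First we fix constants. Let $\omega\in(0,1)$ be the harmonic measure of the slit $[0,\frac12]$ in the domain $\{z\in\mathbb C:|z|<100\}\setminus[0,\frac12]$, seen from $z=30$. Put
\[
\zeta=\omega/20,\qquad C_1=1200/\zeta,\qquad\kappa=(42C_1)^{-2},\qquad a_1=C_1\epsilon,
\]
and assume $a_1\le1/2$. Let $\mu=\sqrt{nr/D}$, and let $\lambda_0$ be a sufficiently large absolute constant. In the next four lemmas we consider a deterministic algorithm with at most $Q$ queries, and assume that
\begin{equation}\label{eq:standing}
\text{either }D=nr,\text{ or }r=1\text{ and }D\le n;\qquad
\lambda_0\le\lambda\le2D;\qquad\mu\le e^\lambda;\qquad Q\le\kappa^2D .
\end{equation}

Let $\PP$ and $\RR$ project onto the orthogonal complements of all the queried vectors $\y$ and $\x$, respectively. Put $\Z=\PP\GG\RR$ and $\HH=\GG-\Z$. The transcript determines $\PP$, $\RR$ and $\HH$. The matrices that produce the same transcript form the affine space $\{\HH+\Z':\Z'=\PP\Z'\RR\}$, which we call the \emph{leaf}. By (F3), under $\tP_0$ and given the transcript, $\Z$ is standard Gaussian on $\{\Z':\Z'=\PP\Z'\RR\}$.

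Write $\Z_j$ and $\HH_j$ for row blocks and $\PP_{ij}$ for the $r\times r$ blocks of $\PP$. Put $w_j=r-\tr\PP_{jj}$, so that $\sum_jw_j\le Q$. Define
\[
\nu=N-(\tr\PP_{JJ})(\tr\RR)\le Dw_J+rQ,\qquad\xi=\tfrac12\bigl(\nu-\|\HH_J\|_\f^2\bigr).
\]
Call an outcome \emph{light} if $w_J\le\kappa r/\mu$. Light outcomes have $\nu\le2\kappa N$. By Markov's inequality,
\begin{equation}\label{eq:light}
\Pn(\text{not light})\le\frac{Q\mu}{\kappa nr}\le\frac\kappa\mu .
\end{equation}
Let $\rho(a)$ be the likelihood ratio of the pair $(J,\text{transcript})$ under $\tP_a$ relative to $\tP_0$.

\begin{lemma}\label{lem:ratio}
The function $\log\rho$ extends analytically to complex $|a|\le1/2$, where $|\log\rho(a)|\le2|a||\xi|+2|a|^2\nu$. For real $|a|\le1/2$, we have $\log\rho(a)\ge a\xi-a^2\nu$.
\end{lemma}
\begin{proof}
The ratio $\rho(a)$ is the conditional mean under $\tP_0$ of $(1+a)^{N/2}\exp(-\frac a2\|\GG_J\|_\f^2)$. Conditionally, the vectorized block $\GG_J$ is Gaussian. Its mean $\hh$ is the vectorized $\HH_J$, and its covariance is $\Si=\PP_{JJ}\otimes\RR$. The eigenvalues $s_l$ of $\Si$ lie in $[0,1]$, and $\sum_l(1-s_l)=\nu$. Evaluating the Gaussian integral gives
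\begin{align*}
\log\rho(a)&=\frac12\sum_l\log\frac{1+a}{1+as_l}-\frac a2\hh^*(\I+a\Si)^{-1}\hh\\
&=a\xi-\frac{a^2}2\sum_l\int_{s_l}^1\frac{s\,ds}{1+as}+\frac{a^2}2\hh^*\Si(\I+a\Si)^{-1}\hh .
\end{align*}
The middle term has modulus at most $|a|^2\nu$. The last is nonnegative for real $a$, and has modulus at most $|a|^2\|\hh\|^2\le|a|^2(\nu+2|\xi|)$. Both claims follow.
\end{proof}

To pass from $\tP_a$ to $\P_a$, we move $\GG$ within its leaf and check that no conditioned block crosses its threshold. Define
\[
\beta_{ij}=\|\PP_{ij}\|_\f\,\frac{\|\Z_j\GG_i^*\|_\f+\|\HH_j\RR\GG_i^*\|_\f}{\|\GG_i\|_\f},
\]
which is a function of $\GG$ alone. Call an outcome \emph{safe} if $\|\GG_i\|_\f-2a_1\beta_{iJ}\ge\tau_i$ for all $i\ne J$.

\begin{lemma}\label{lem:compare}
Let $\varphi\ge0$ be a function of $J$ and the transcript. For real $|a|\le a_1$,
\[
\E_0[\varphi\,\rho(a)\one_\safe]\le\E_a[\varphi]\qquad\text{and}\qquad\E_a[\varphi\one_\safe]\le\E_0[\varphi\,\rho(a)] .
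\]
\end{lemma}
\begin{proof}
Fix $J$ and a leaf. Let $\CC$ be the $J$th block row of $\PP$, so that $\CC\CC^*=\PP_{JJ}$ and $\CC\Z=\Z_J$. Put $\K=\I+a\CC^*\CC$. Under $\tP_a$, the conditional density of $\Z$ is proportional to
\[
\exp\bigl(-\tfrac12\langle\Z,\K\Z\rangle-a\langle\Z,\CC^*\HH_J\RR\rangle\bigr).
\]
So the bijection $\mathcal T$ of the leaf given by
\[
\mathcal T:\ \Z\mapsto\K^{-1/2}\Z-a\K^{-1}\CC^*\HH_J\RR,\qquad
\mathcal T^{-1}:\ \Z\mapsto\K^{1/2}\Z+a\K^{-1/2}\CC^*\HH_J\RR
\]
carries the conditional law under $\tP_0$ to the conditional law under $\tP_a$. Consequently, for every nonnegative function $\psi$ of the outcome,
\begin{equation}\label{eq:transport}
\tE_a[\varphi\,\psi]=\tE_0[\varphi\,\rho(a)\,(\psi\circ\mathcal T)],
\end{equation}
where $\mathcal T$ leaves $J$ and $\tau$ unchanged.

We have $\K^p\CC^*=\CC^*(\I+a\PP_{JJ})^p$ and $\K^p=\I+\CC^*f_p(\PP_{JJ})\CC$, where $f_p(s)=((1+as)^p-1)/s$. For $p=\pm\frac12$, $|f_p|\le2|a|$ on $[0,1]$. Thus each of $\mathcal T$ and $\mathcal T^{-1}$ adds to its argument $\GG$ a matrix $\CC^*\W$, where
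\[
\W=\bs F_1\Z_J+\bs F_2\HH_J\RR,\qquad\|\bs F_1\|,\|\bs F_2\|\le2|a| .
\]
Block $i$ changes by $\PP_{iJ}\W$, and
\[
\|\GG_i+\PP_{iJ}\W\|_\f\ge\|\GG_i\|_\f-\frac{|\tr(\PP_{iJ}\W\GG_i^*)|}{\|\GG_i\|_\f}\ge\|\GG_i\|_\f-2|a|\beta_{iJ}.
\]
Hence a safe outcome lies in $\mathcal C$, and so do its images under $\mathcal T$ and $\mathcal T^{-1}$. This gives $\one_\safe\le\one_{\mathcal C}\circ\mathcal T$ and $\one_\safe\circ\mathcal T\le\one_{\mathcal C}$. Apply \eqref{eq:transport} with $\psi=\one_{\mathcal C}$ and with $\psi=\one_\safe$, and divide by $\tP_a(\mathcal C)=\tP_0(\mathcal C)$.
\end{proof}

The next lemma is the reason for making the thresholds random.

\begin{lemma}\label{lem:safe}
$\P_0(\text{light and not safe})\le e^{-2\lambda}$.
\end{lemma}
\begin{proof}
We work under $\Pn$. Call an outcome \emph{regular} if $\|\GG\|\le7\mu\sqrt D$ and $\|\GG_J\|\le7\sqrt D$. Relative to the standard Gaussian law, $\GG$ has density at most $2^n$ and $\GG_J$ has density at most $2$. Since $r\le D\le nr$, (F1) and (F2) bound the probability of an irregular outcome by
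\[
2^ne^{-25nr/2}+2e^{-25D/2}\le2e^{-11D}\le2e^{-5\lambda}.
\]

We need two deterministic bounds. Since $\HH\RR=(\I-\PP)\GG\RR$, both $\Z$ and $\HH\RR$ have norm at most $\|\GG\|$. Also $\sum_j\|\PP_{ij}\|_\f^2=\tr\PP_{ii}\le r$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sumbeta}
\sum_j\beta_{ij}\le2\sqrt r\,\|\GG\|\qquad\text{for every }i.
\end{equation}
Next, block row $J$ of $\I-\PP$ has squared Frobenius norm $w_J$. So $\|\PP_{iJ}\|_\f\le\sqrt{w_J}$ for $i\ne J$, and $\|\HH_J\RR\|\le\min\{1,\sqrt{w_J}\}\|\GG\|$. As $\Z_J=\GG_J\RR-\HH_J\RR$, a light and regular outcome satisfies
\[
\beta_{iJ}\le\sqrt{w_J}\bigl(7\sqrt D+14\min\{1,\sqrt{w_J}\}\mu\sqrt D\bigr)\le21\sqrt{\kappa N}\qquad(i\ne J).
\]
The last step uses $\mu=1$ in the first case of \eqref{eq:standing}, and $w_J\mu\le\kappa$ in the second. Thus $2a_1\beta_{iJ}\le\epsilon\sqrt N$, and only a block with $\|\GG_i\|_\f\le(1-4\epsilon)\sqrt N$ can violate safety.

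Since $J$ is independent of $(\tau,\GG)$, the probability of a light, regular and unsafe outcome is at most
\[
\frac1n\sum_i\sum_{j\ne i}\Pn\Bigl(\|\GG\|\le7\mu\sqrt D,\ \ \|\GG_i\|_\f\le(1-4\epsilon)\sqrt N,\ \ 0\le\|\GG_i\|_\f-\tau_i<2a_1\beta_{ij}\Bigr).
\]
For each $i$, remove the conditioning on the pair $(\GG_i,\tau_i)$, at the cost of a factor $2$. Then $\GG_i$ is standard Gaussian, and $\tau_i$ is independent of $\GG$ with density at most $1/(\epsilon\sqrt N)$. Integrate over $\tau_i$, sum over $j$ using \eqref{eq:sumbeta}, and apply \eqref{eq:short}. This bounds the inner sum by
\[
2e^{-4\lambda}\cdot\frac{2a_1\cdot14\mu\sqrt N}{\epsilon\sqrt N}=56C_1\mu e^{-4\lambda}\le56C_1e^{-3\lambda}.
\]
Adding $2e^{-5\lambda}$ for irregular outcomes and $e^{-4\lambda}$ for the return to $\P_0$ proves the lemma when $\lambda_0$ is large.
\end{proof}

Now let $E$ be the event that the outcome is light, $|\xi|\le3\lambda/a_1$, and $\hat J\ne J$. It depends only on $J$ and the transcript.

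\begin{lemma}\label{lem:event}
On $E$, we have $|\log\rho(a)|\le\zeta\lambda$ for all complex $|a|\le100\epsilon$. Moreover,
\[
\P_0(E\cap\safe)\ge1-\frac1n-\frac\kappa\mu-4e^{-2\lambda}.
\]
\end{lemma}
\begin{proof}
On $E$, Lemma~\ref{lem:ratio} gives $|\log\rho(a)|\le600\lambda/C_1+4\cdot10^4\kappa\lambda\le\zeta\lambda$.

On light outcomes $a_1^2\nu\le2\kappa C_1^2\lambda\le\lambda$, so $\rho(\pm a_1)\ge e^{\pm a_1\xi-\lambda}$. Lemma~\ref{lem:compare} with $\varphi=1$ gives $\E_0[\rho(\pm a_1)\one_\safe]\le1$. By Markov's inequality,
\[
\P_0\bigl(\text{light, safe, and }|\xi|>3\lambda/a_1\bigr)\le2e^{-2\lambda}.
\]
By \eqref{eq:light} and $\Pn(\hat J=J)=1/n$, the probability under $\P_0$ that the outcome is not light or that $\hat J=J$ is at most $\frac1n+\frac\kappa\mu+e^{-4\lambda}$. Lemma~\ref{lem:safe} covers the remaining outcomes.
\end{proof}

These lemmas show directly that the algorithm errs with probability of order at least $e^{-\zeta\lambda}$, which gives the dependence on $\delta$. For the term $\log(1+n\epsilon^2)$ we need a constant error probability. We obtain it by analytic extrapolation from values of $a$ too small to matter. Interpolation inequalities for analytic functions have been used in a related way in statistics, for example in \cite{PSW}.

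\begin{proof}[Proof of Theorem~\ref{thm:products}]
We prove two bounds. In each, we suppose that $Q\le\kappa^2D$ products suffice and contradict \eqref{eq:finds}.

\emph{First bound: $Q=\Omega(\min\{\sqrt{nL}/\epsilon,\ L/\epsilon^2\})$.} A selector also handles fewer candidates, since candidates can be repeated. So we may replace $n$ by $\min\{n,\lfloor L/\epsilon^2\rfloor\}$, and $L\le n/\epsilon^2$ still holds. Take $r=\lceil\sqrt{L/n}/\epsilon\rceil$ and $D=nr$. Then $\mu=1$, $L\le\lambda\le4L$, and $\lambda/D=\epsilon^2r\le2$. Thus \eqref{eq:standing} holds when $c$ is small. Lemmas~\ref{lem:compare} and~\ref{lem:event} give
\[
\P_{a_0}(\hat J\ne J)\ge\E_0[\one_E\,\rho(a_0)\one_\safe]\ge\tfrac14e^{-\zeta\lambda}\ge\tfrac14\delta^{1/5}>3\delta,
\]
contradicting \eqref{eq:finds}. Hence $Q>\kappa^2D\ge\kappa^2\sqrt{nL}/\epsilon$ for the reduced $n$, which is the claim.

\emph{Second bound: $Q=\Omega(\epsilon^{-2}\log(n\epsilon^2))$ when $n\epsilon^2$ exceeds a large absolute constant.} Take $r=1$ and $D=\lceil\epsilon^{-2}\log(n\epsilon^2)\rceil$. Then $e^{\lambda-1}\le n\epsilon^2\le e^\lambda$ and $\mu^2=n\epsilon^2/\lambda$. So $e^{\lambda/3}\le\mu\le e^\lambda$, and \eqref{eq:standing} holds. Lemma~\ref{lem:event} gives $\P_0(E\cap\safe)\ge1-e^{-\lambda/3}$. Only the $N$ entries of $\GG_J$ have a law that involves $a$. So \eqref{eq:cs} with $q=N$ gives
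\begin{equation}\label{eq:smalla}
1-\P_a(E\cap\safe)\le e^{\lambda/8-\lambda/6}=e^{-\lambda/24}\qquad(0\le a\le\epsilon/2).
\end{equation}
In this direction, the second moment per coordinate in fact satisfies $(1+a)/\sqrt{1+2a}\le\sqrt{1+a^2}\le e^{a^2/2}$. This improves the right side of \eqref{eq:smalla} to $e^{\lambda/16-\lambda/6}\le e^{-\lambda/10}$, which is the bound we use.

Let $f(a)=\E_0[\one_E\,\rho(a)]$. By Lemma~\ref{lem:event}, $f$ is analytic and bounded by $e^{\zeta\lambda}$ on the disc $|a|<100\epsilon$. For real $a$ in this disc, Lemmas~\ref{lem:compare} and~\ref{lem:safe} give
\begin{equation}\label{eq:sandwich}
\P_a(E\cap\safe)\le f(a)\le\P_a(E)+e^{\zeta\lambda}e^{-2\lambda}\le\P_a(E)+e^{-\lambda}.
\end{equation}
Hence $|f-1|\le e^{-\lambda/10}$ on the slit $[0,\epsilon/2]$, and $|f-1|\le2e^{\zeta\lambda}$ on the disc.

The two-constants theorem \cite[Ch.~4]{Ran} says that an analytic function bounded by $m_1$ on the slit, and by $m_2\ge m_1$ on the disc, is bounded by $m_1^\omega m_2^{1-\omega}$ at a point where the slit has harmonic measure $\omega$. After scaling by $\epsilon$, it gives
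\[
|f(a_0)-1|\le e^{-\omega\lambda/10}\cdot2e^{\zeta\lambda}=2e^{-\zeta\lambda}\le\tfrac14 .
\]
By \eqref{eq:sandwich}, $\P_{a_0}(\hat J\ne J)\ge\P_{a_0}(E)\ge1/2$, contradicting \eqref{eq:finds}. Hence $Q>\kappa^2D$.

To finish, suppose first that $\log(1+n\epsilon^2)\le L$. Then the first bound is $\Omega(\Phi)$. Otherwise $n\epsilon^2>1/\delta-1$ is large and $\Phi\le2\epsilon^{-2}\log(1+n\epsilon^2)$, so the second bound is $\Omega(\Phi)$.
\end{proof}

\subsubsection{An Improvement in the Absence of Adjoints}\label{sub:forward}

For nonsymmetric problems, adjoints may be unavailable. The same schedule, used with the estimator of \cite{DG}, then meets both bounds of Theorem~\ref{thm:solves}(b) at once.

\begin{theorem}\label{thm:forward}
For all $0<\epsilon\le1$ and $0<\delta\le1/4$, there is an $(\epsilon,\delta)$-selector that uses no adjoints, $\OO(nL/\epsilon^2)$ solves and $\OO(\epsilon^{-2}\log(n/\delta))$ products.
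\end{theorem}
\begin{proof}
In Algorithm~\ref{alg:short}, use the scores $X_j=\|\B_j\GG\|_\f^2$ for one shared $m$-sketch $\GG$, where $m=\lceil6(\ell+1)/\eta^2\rceil$. This takes $m$ products and $m|S|$ solves. By \cite[Thm.~2.2]{DG}, we have $|X_j-t_j|\le\eta t_j$ except with probability $p$ whenever $m\ge\frac{12}{\eta^2(3-2\eta)}\log\frac2p$. Our $m$ allows $p=e^{-\ell}$. So, except with probability $(1+|S|/s)e^{-\ell}\le e^{-\gamma}$, the best candidate has $X_{j_\star}\le(1+\eta)t_{j_\star}$ and fewer than $s$ candidates are low. The approximation guarantee of Lemma~\ref{lem:round} follows as before.

Run Algorithm~\ref{alg:select} with these scores and with $\Lambda=L+\log n$. Correctness follows as in Theorem~\ref{thm:main}. By \eqref{eq:sizes}, the number of solves is $\OO(\sum_in_i2^iL(1+i)^4/\epsilon^2)=\OO(nL/\epsilon^2)$. Now $n_{i_\star+1}=1$, so no round follows $i_\star$, and \eqref{eq:early} bounds the number of products by $\OO(\Lambda/\epsilon^2)$.
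\end{proof}

\section{Conclusions}\label{sec:conc}

Selecting a preconditioner of nearly minimal stability takes $\Theta(n\sqrt L/\epsilon)$ solves and $\Theta(\Phi)$ products, for all small $\epsilon$ and all small $\delta\ge e^{-n/\epsilon^2}$. One algorithm attains both counts, so there is no trade-off between them. The same is true without adjoints, where the counts are $\Theta(nL/\epsilon^2)$ and $\Theta(\epsilon^{-2}\log(n/\delta))$.

Several questions remain. We have not determined the optimal cost with adjoints when $\delta<e^{-n/\epsilon^2}$, or when $d$ is too small to contain our hard instances. The instance \eqref{eq:embed} has large stabilities, and fewer products may suffice if some candidate is promised to be very good. Finally, the constants in Algorithm~\ref{alg:short} were chosen for the proof. It would be useful to learn, by sharper analysis and by experiment, for which parameters the savings outweigh the extra dense arithmetic.

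\end{document}
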